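# Convergence of the Semi-Implicit Scheme for Quotient Regularization Models: A Sharp Step Size and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quotient regularization model adds a ratio of two absolutely one-homogeneous convex functionals to a quadratic data term. Wang, Aujol, Gilboa and Lou minimize it by a semi-implicit gradient flow. Their convergence theorem concerns a different, fully implicit scheme, assumes bounded iterates, and gives one convergent subsequence. We analyze both schemes without assuming boundedness. The semi-implicit scheme decreases the energy under an explicit step-size condition whose constant is optimal. The iterates grow at most like $k^{1/3}$, and every cluster point, finite or at infinity, is stationary. For semialgebraic functionals the whole sequence converges, after division by a power of $k$ if necessary, and the energy converges at the rate $O(k^{-1/3})$. For the $L_1/L_2$ model both exponents are attained on an open set of initial points, for almost every underdetermined system.

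## 1 Introduction

We study the quotient regularization model (QRM)

$$
\min_{u\in\mathbb R^n,\ H(u)>0} G(u):=R(u)+F(u),\qquad R=\frac JH,\qquad F(u)=\frac\lambda2\|Au-f\|^2, \tag{1}
$$

where $\lambda>0$, $\|\cdot\|$ is the Euclidean norm, and $J,H:\mathbb R^n\to[0,\infty)$ are convex and absolutely one-homogeneous, with $H\not\equiv0$. Three instances are treated in [15].

**Example 1** *($L_1/L_2$).* Here $J(u)=\|u\|_1$ and $H(u)=\|u\|$. The ratio is a scale-invariant measure of sparsity.

**Example 2** *($L_1/S_K$).* Here $J(u)=\|u\|_1$, and $H(u)$ is the sum, or the Euclidean norm, of the $K$ largest absolute entries of $u$. For $K<n$ the denominator is nonsmooth.

**Example 3** *($L_1/L_2$ on the gradient).* Here $J(u)=\|\nabla u\|_1$ and $H(u)=\|\nabla u\|$ for a discrete image gradient. Both vanish on constant images.

Without the data term, (1) is a Rayleigh quotient problem, for which convergent descent schemes are available [3, 7]. Wang, Aujol, Gilboa and Lou [15] extended this approach to (1) with a semi-implicit scheme that solves one convex problem per step. Their main result [15, Theorem 3] is about a fully implicit variant: if its iterates are bounded, then a subsequence tends to a stationary point. They leave the analysis of the implemented scheme open.

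Zhou, Zhang and Li [17] record that this question is still unresolved. They propose another algorithm, with a line search, and prove convergence of its bounded sequences under the Kurdyka–Łojasiewicz property. Their recovery models include box constraints. Other results concern different algorithms or objectives: ADMM for Example 1 [13], the constrained $L_1/L_2$ model with bounded iterates [16], and single-ratio programs [12, 8], most recently with a compact initial sublevel set [8].

Boundedness cannot be taken for granted, because $G$ is constant along rays in $\ker A$. For continuous gradient trajectories of differentiable functions, convergence in direction was proved by Kurdyka, Mostowski and Parusiński [11] at a finite point, by Grandjean [9] at infinity, and by Do, Jentzen and Kuckuck [5] in all o-minimal structures. These theorems do not cover discrete nonsmooth schemes, but Section 3.3 adapts the strategy of [11].

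This paper makes three contributions.

1. We answer the question left open in [15]. From an admissible initial point, the semi-implicit scheme decreases $G$ whenever its inverse step size exceeds an explicit number $\beta_*$ (Theorem 1). No fixed fraction of $\beta_*$ suffices (Theorem 4).
2. We remove the boundedness assumption for both schemes. For arbitrary $J$ and $H$, we prove $\|u^k\|=O(k^{1/3})$ and the stationarity of all cluster points, including those at infinity (Theorem 2). For semialgebraic $J$ and $H$, which includes Examples 1–3, we determine the asymptotics of the whole sequence (Theorem 3).
3. We show that the boundedness assumption of [15] fails in Example 1 on an open set of initial points, for almost every underdetermined system. The escaping iterates follow a cube-root law with an explicit constant (Theorem 5).

Section 2 recalls the schemes, Section 3 contains the convergence analysis, and Section 4 proves sharpness. Section 5 lists what remains open.

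## 2 The algorithms

We make two normalizations, neither of which affects the dynamics. First, projecting $f$ onto $\operatorname{Im}A$ changes $G$ by a constant, so we assume $f=Aw$ for some $w$. Then $\min F=0$ and $F\le C\|\nabla F\|^2$. Second, $G$ is invariant along $\ker A\cap\ker J\cap\ker H$, and neither scheme moves along this subspace. Passing to its orthogonal complement, we assume that it is $\{0\}$.

The letters $c,C$ denote positive constants independent of $k$. We set

$$
L=\max_{\|u\|=1}H(u),\qquad \underline R=\inf_{H(u)>0} R(u),\qquad E=G-\underline R .
$$

The following fact is standard; see [7, 15].

**Lemma 1.** *We have $p\in\partial J(u)$ if and only if $\langle p,u\rangle=J(u)$ and $\langle p,\cdot\rangle\le J$. In particular, $\partial J$ is uniformly bounded, has closed graph, and is invariant under positive scaling of $u$. The same holds for $H$.*

Given $u^k$, choose any $q^k\in\partial H(u^k)$ and put $T_k(u)=J(u)-R(u^k)\langle q^k,u\rangle$. This function is convex, vanishes at $u^k$, and satisfies $T_k\ge J-R(u^k)H$. For an inverse step size $\beta>0$, the *semi-implicit scheme* of [15] is

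$$
u^{k+1}=\arg\min_u\Big\{\frac\beta2\|u-u^k\|^2+\frac{T_k(u)}{H(u^k)}+F(u)\Big\}, \tag{2}
$$

and the *fully implicit scheme* is

$$
u^{k+1}\in\arg\min_{H(u)>0}\Big\{\frac\beta2\|u-u^k\|^2+\frac{T_k(u)}{H(u)}+F(u)\Big\}. \tag{3}
$$

As in [15], a point $u$ with $H(u)>0$ is *stationary* if

$$
0\in\nabla F(u)+\frac{\partial J(u)-R(u)\,\partial H(u)}{H(u)} .
$$

A unit vector $x\in\ker A$ with $H(x)>0$ is a *stationary direction* if the set

$$
M(x):=\big(\partial J(x)-R(x)\,\partial H(x)\big)\cap\operatorname{Im}A^T
$$

is nonempty. This is the first-order condition for minimizing $R$ on $\ker A$.

Let $S_0=\{u:H(u)>0,\ G(u)\le G(u^0)\}$. We call $u^0$ *admissible* if $\inf_{S_0}H>0$, and we then define

$$
\beta_*=L^2\sup_{u\in S_0}\frac{E(u)}{H(u)^2}<\infty. \tag{4}
$$

**Lemma 2.** *Let $N=\ker J\cap\ker H$. If $H(u^0)>0$ and $E(u^0)<\min_NF$, then $u^0$ is admissible.*

*Proof.* Suppose $v_j\in S_0$ and $H(v_j)\to0$. Since $R$ is bounded on $S_0$, also $J(v_j)\to0$, so $\operatorname{dist}(v_j,N)\to0$. Hence $\min_NF\le\liminf F(v_j)\le E(u^0)$, a contradiction. ∎

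**Remark.** In Examples 1 and 2 the coordinate vectors minimize $R$. If $f\ne0$, the best least-squares multiple of a coordinate vector $e_i$ with $(A^Tf)_i\neq0$ is therefore admissible for every $\lambda$. In Example 3, $w$ is admissible for large $\lambda$ unless a constant image fits the data. Initial conditions of this type also appear in [17]. In Example 1, if $E(u^0)<\frac\lambda2\|f\|^2$, then $\|A\|\|u\|\ge\|f\|-\sqrt{2E(u^0)/\lambda}$ on $S_0$, and so

$$
\beta_*\le\frac{\|A\|^2E(u^0)}{\big(\|f\|-\sqrt{2E(u^0)/\lambda}\big)^2}.
$$

Some condition on $u^0$ is needed. For $J=H=\|\cdot\|$, $A=I$ and $f=0$, both schemes tend to $0$, where stationarity is undefined.

## 3 Mathematical analysis

Section 3.1 shows that both schemes satisfy three inequalities. Sections 3.2 and 3.3 use only these inequalities.

### 3.1 Energy decay of the schemes

Write $d^k=u^k-u^{k-1}$. We call a sequence *controlled* if there are constants $H_{\min},c_0,C_0>0$ and subgradients $p^k\in\partial J(u^k)$, $q^k\in\partial H(u^k)$ such that, with $\zeta^k=p^k-R(u^{k-1})q^{k-1}$, the following hold for all $k$:

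- (C1) $H(u^k)\ge H_{\min}$;
- (C2) $G(u^k)\le G(u^{k-1})-c_0\|d^k\|^2$;
- (C3) $\big\|\beta d^k+\nabla F(u^k)+\zeta^k/H(u^{k-1})\big\|\le C_0\|d^k\|/H(u^{k-1})^2$.

The difficulty with (2) is that freezing the denominator weights the changes of $R$ and $F$ differently. The next lemma controls this imbalance without using a Lipschitz constant of $J$ or $\nabla F$.

**Lemma 3.** *Let $H(v)>0$ and $\omega:=\beta-L^2E(v)/H(v)^2>0$. If $u$ is obtained from $v$ by one step of (2), then $H(u)>0$ and*

$$
G(u)\le G(v)-\frac\omega3\|u-v\|^2 .
$$

*Proof.* Put $d=u-v$, $E=E(v)$, and

$$
\rho=R(v)-\underline R=E-F(v),\qquad s=\frac{H(u)}{H(v)}-1,\qquad y=\sqrt{\lambda/2}\,\|Ad\| .
$$

The objective in (2) is a convex function plus a quadratic with Hessian $\beta I+\lambda A^TA$. Its value at $v$ therefore exceeds its minimum by at least $\frac\beta2\|d\|^2+y^2$. Since $|s|\le L\|d\|/H(v)$, we also have $\beta\|d\|^2\ge Es^2+\omega\|d\|^2$. Consequently

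$$
\frac{J(u)-R(v)H(u)}{H(v)}+F(u)-F(v)+y^2+Es^2+\omega\|d\|^2\le0. \tag{5}
$$

Using $J(u)\ge\underline R\,H(u)$, we obtain

$$
F(u)+y^2+Es^2+\omega\|d\|^2\le E+s\rho. \tag{6}
$$

If $s=-1$ or $s\ge2$, then $Es^2\ge E+s\rho$. In that case (6) forces $d=0$, which contradicts $s\ne0$. Thus $0<1+s<3$.

We claim that $F(u)\le E$. The triangle inequality gives $|\sqrt{F(u)}-\sqrt{F(v)}|\le y$. If $F(u)>E$, then $2\sqrt E\,y\ge E-F(v)=\rho$, and (6) yields

$$
s\rho>y^2+Es^2\ge2\sqrt E\,y|s|\ge\rho|s|,
$$

which is impossible.

It follows that $|F(u)-F(v)|\le2\sqrt E\,y$. The first term of (5) equals $(1+s)(R(u)-R(v))$. Adding $s(F(u)-F(v))$ to both sides of (5) gives

$$
(1+s)\big(G(u)-G(v)\big)\le2\sqrt E\,y|s|-y^2-Es^2-\omega\|d\|^2\le-\omega\|d\|^2 .
$$

Dividing by $1+s<3$ finishes the proof. ∎

**Theorem 1.** *Let $u^0$ be admissible.*

1. *For $\beta>\beta_*$, scheme (2) is well defined and generates a controlled sequence, with $c_0=(\beta-\beta_*)/3$.*
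2. *For every $\beta>0$, scheme (3) is well defined and generates a controlled sequence, with $c_0=\beta/2$.*

*Moreover, every sequence generated by (3) with $\inf_kH(u^k)>0$ is controlled, whatever its initial point.*

*Proof.* For (2), Lemma 3 and induction give $u^k\in S_0$ and (C2). The optimality condition of (2) is (C3) with left-hand side zero.

For (3) we use the descent argument of [15, Theorem 2]. Since $T_k/H\ge R-R(u^k)$, every $u$ whose objective value in (3) is at most that of $u^k$ satisfies

$$
G(u)+\frac\beta2\|u-u^k\|^2\le G(u^k).
$$

This gives (C2). If $u^0$ is admissible, such points form a compact subset of $S_0$. Hence a minimizer exists and (C1) holds.

Finally, assume (C1). Clarke's quotient rule [4, Proposition 2.3.14] gives $p^k\in\partial J(u^k)$ and $\tilde q\in\partial H(u^k)$ with

$$
\beta d^k+\nabla F(u^k)+\frac{\zeta^k}{H(u^k)}=\frac{T_{k-1}(u^k)}{H(u^k)^2}\,\tilde q .
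$$

The values $R(u^k)$ are bounded, so $\zeta^k$ is bounded and $|T_{k-1}(u^k)|\le C\|d^k\|$. The steps $d^k$ are bounded, so $H(u^k)\asymp H(u^{k-1})$. Together with $|H(u^k)-H(u^{k-1})|\le L\|d^k\|$, this proves (C3). ∎

### 3.2 Growth and cluster points of the sequence $\{u^k\}$

For the rest of Section 3, fix a controlled sequence and put

$$
r_k=\|u^k\|,\qquad x^k=u^k/r_k,\qquad G_\infty=\lim_k G(u^k).
$$

Let $S=\{u:H(u)\ge H_{\min},\ G(u)\le G(u^0)\}$. On $S$, both $R(u)$ and $\|Au\|$ are bounded. Since $\|Au\|+J(u)+H(u)$ is a norm,

$$
H(u)\asymp\|u\|\ge H_{\min}/L\qquad\text{on }S. \tag{7}
$$

By (C2), $\sum\|d^k\|^2<\infty$, and hence $r_k/r_{k-1}\to1$. The vectors $\zeta^k$ are bounded, and $\langle\zeta^k,u^k\rangle=T_{k-1}(u^k)=O(\|d^k\|)$. If $\Pi$ denotes the orthogonal projection onto $\ker A$, then (C3) gives

$$
\|\Pi\zeta^k\|\le Cr_k\|d^k\|,\qquad F(u^k)\le C\big(\|d^k\|^2+r_k^{-2}\big). \tag{8}
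$$

**Theorem 2.** *For arbitrary $J$ and $H$, every controlled sequence has the following properties.*

1. *$r_k=O(k^{1/3})$.*
2. *Every cluster point of $\{u^k\}$ is stationary. If $r_k\to\infty$ and $x^k\to x$ along a subsequence, then $x$ is a stationary direction and $R(x)=G_\infty$.*
3. *If $r_k\to\infty$ and $x^k\to x$ along the whole sequence, then every cluster value of $r_k^3/k$ equals $3\langle\zeta,w\rangle/(\beta H(x))$ for some $\zeta\in M(x)$.*

*Proof.* (1) In [15, Theorem 4] the continuous flow is tested against $u$. We test (C3) against $u^k-w$ instead. Let $a_k=(1+\|u^k-w\|^2)^{1/2}\asymp r_k$. Since $\langle\nabla F(u^k),u^k-w\rangle=2F(u^k)$,

$$
\frac\beta2(a_k^2-a_{k-1}^2)=\frac{\langle\zeta^k,w\rangle}{H(u^{k-1})}-2F(u^k)-\frac\beta2\|d^k\|^2+O\Big(\frac{\|d^k\|}{r_k}\Big). \tag{9}
$$

The right-hand side is at most $C/a_k$. Also $a_k^3-a_{k-1}^3=(\frac32+o(1))\,a_k(a_k^2-a_{k-1}^2)$. Thus $a_k^3-a_{k-1}^3\le C$.

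(2) At a finite cluster point, pass to the limit in (C3), using $d^k\to0$ and Lemma 1.

For the second assertion, put $\pi^k=(x^k,1/r_k)$, so that $\|\pi^k-\pi^{k-1}\|\le C\|d^k\|/r_k$. Let $(x,0)$ be a cluster point of $\{\pi^k\}$. By (7) and (8), we have $H(x)>0$, $Ax=0$ and $R(x)=G_\infty$.

Suppose that $M(x)=\emptyset$. Then there is $\eta>0$ such that

$$
\|\pi^{k-1}-(x,0)\|\le\eta\quad\Longrightarrow\quad r_k\|d^k\|\ge\eta .
$$

Otherwise, along a subsequence, both $\pi^{k-1}$ and $\pi^k$ would tend to $(x,0)$ while $\Pi\zeta^k\to0$ by (8). A cluster point of these $\zeta^k$ would belong to $M(x)$.

Every step that starts in this ball therefore satisfies $\|\pi^k-\pi^{k-1}\|\le C\|d^k\|^2/\eta$, and these bounds are summable. Since $(x,0)$ is a cluster point, $\pi^k$ eventually stays in the ball. Then $r_k^{-2}\le\eta^{-2}\|d^k\|^2$ for all large $k$, so $\sum r_k^{-2}<\infty$. This contradicts (1).

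(3) Multiplying (9) by $a_k$ and using (8), we get

$$
\frac\beta3(a_k^3-a_{k-1}^3)=\frac{\langle\zeta^k,w\rangle}{H(x)}+o(1)+O(r_k\|d^k\|^2).
$$

By (1) and the Cauchy–Schwarz inequality,

$$
\frac1j\sum_{k\le j}r_k\|d^k\|^2=O(j^{-2/3}),\qquad \frac1j\sum_{k\le j}\|\Pi\zeta^k\|=O(j^{-1/6}).
$$

The distance from $\zeta^k$ to the compact convex set $\partial J(x)-R(x)\partial H(x)$ tends to zero. Hence all cluster points of the averages $\frac1j\sum_{k\le j}\zeta^k$ lie in $M(x)$. Averaging the first display proves the claim. ∎

The following consequence parallels the existence criterion of [16] for the constrained $L_1/L_2$ model.

**Corollary 1.** *Let $R_A=\inf\{R(x):Ax=0,\ H(x)>0\}$, with $\inf\emptyset=\infty$. A controlled sequence is bounded if $G(u^k)<R_A$ for some $k$.*

### 3.3 Convergence of the whole sequence

**Theorem 3.** *Let $J$ and $H$ be semialgebraic. Every controlled sequence satisfies exactly one of the following.*

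1. *$\sum\|d^k\|<\infty$, the sequence converges to a stationary point, and $G(u^k)-G_\infty=O(1/k)$.*
2. *$\sum\|x^k-x^{k-1}\|<\infty$, and there are a stationary direction $x$, a number $b>0$ and a rational $\gamma\in(0,1/3]$ such that*

$$
k^{-\gamma}u^k\to bx,\qquad G(u^k)-G_\infty\sim\frac{\beta\gamma^2b^2}{1-2\gamma}\,k^{2\gamma-1}.
$$

*In both cases $G(u^k)-G_\infty=O(k^{-1/3})$.*

We use three standard facts [2, 6].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Near an endpoint, a semialgebraic function of one variable has a Puiseux expansion that can be differentiated termwise.

Below, a *curve* is a semialgebraic curve considered near one endpoint. A quotient with zero denominator is read as $+\infty$. We need the following form of Łojasiewicz's inequality.

**Lemma 4.** *Let $\phi>0$ and $\psi\in[0,\infty]$ be semialgebraic functions on a set $\Sigma$. Suppose $\psi\to0$ along every curve in $\Sigma$ on which $\phi\to0$. Then, for some $\kappa\in(0,1/2]$, we have $\psi\le\phi^\kappa$ wherever $\phi$ is small enough.*

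*Proof.* The function $\sigma\mapsto\sup\{\min(\psi,1):\phi\le\sigma\}$, with $\sup\emptyset=0$, is semialgebraic and monotone. By semialgebraic selection it tends to $0$ with $\sigma$. Its Puiseux expansion gives the bound. ∎

To handle a nonsmooth $H$, we treat its subgradient as an extra variable, as is done in fractional programming [12, 17]. Consider tuples $(u,v,p,q)$ with $u,v\in S$, $p\in\partial J(u)$ and $q\in\partial H(v)$. Writing $d=u-v$, we require

$$
\|d\|\le\frac{H_{\min}}{2L},\qquad\Big\|\beta d+\nabla F(u)+\frac{p-R(v)q}{H(v)}\Big\|\le\frac{C_0\|d\|}{H(v)^2}.
$$

For such a tuple define

$$
r=\|u\|,\quad x=\frac ur,\quad \tilde H=\langle q,u\rangle,\quad\tilde R=\frac{J(u)}{\tilde H},\quad t=\tilde R+F(u)-G_\infty,
$$

$$
\nu=\beta r\|d\|,\qquad h=\beta\langle d,u\rangle,\qquad g=\sqrt{\nu^2-h^2}.
$$

Thus $h$ and $g$ measure the radial and tangential parts of the step. Lemma 1 and (7) give

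$$
\tfrac12H(v)\le\tilde H\le H(u),\qquad|\tilde H-H(v)|\le L\|d\|,\qquad|\tilde R-R(v)|\le C\|d\|/r. \tag{10}
$$

Let $\Gamma$ be the semialgebraic set of these tuples with $t>0$.

**Lemma 5.** *There is a finite set $\Lambda$ of positive rationals such that the following hold along every curve in $\Gamma$ on which $t\to0$.*

*(a) If $r\to\infty$, take $r$ as the parameter and write $t\sim ar^{-l}$. Then*

$$
|rt'+h|=o(g+\nu/r),\qquad |h-lt|/\nu\to0. \tag{11}
$$

*(b) Either $t/\nu\to0$, or $r\to\infty$ and $t\sim ar^{-l}$ with $a>0$ and $l\in\Lambda$.*

*Proof.* By Lemma 1, the function $\sigma\mapsto\langle p(\sigma),u(\sigma_0)\rangle$ is maximal at $\sigma_0$. Hence $\langle p',u\rangle=0$, and likewise $\langle q',v\rangle=0$. Differentiating $t=\langle p,u\rangle/\langle q,u\rangle+F(u)-G_\infty$ gives

$$
t'=\Big\langle\frac{p-\tilde Rq}{\tilde H}+\nabla F(u),u'\Big\rangle-\frac{\tilde R}{\tilde H}\langle q',d\rangle .
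$$

By (10) and the definition of $\Gamma$,

$$
|t'+\beta\langle d,u'\rangle|\le C\|d\|\big(\|u'\|/r^2+\|q'\|/r\big). \tag{12}
$$

Suppose $r\to\infty$. Since $x$ and $q$ are bounded, $rx'\to0$ and $rq'\to0$. Substituting $u'=x+rx'$ in (12), and using $x'\perp x$, gives the first relation in (11). Since $rt'\sim-lt$ with $l>0$, it follows that $t=O(\nu)$, and then that $h-lt=o(\nu)$. This proves (a).

If $r$ is bounded, take $t$ as the parameter. Then (12) gives $1\le C\nu(\|u'\|+\|q'\|)$. Since $tu'\to0$ and $tq'\to0$, we get $t/\nu\to0$.

Let $\Lambda$ be the set of real numbers $l$ such that, for some $K$, the point $(0,0,l)$ lies in the closure of the image of $\Gamma\cap\{\nu\le Kt\}$ under $(t,1/r,h/t)$. This set is semialgebraic. Each $l\in\Lambda$ is reached along a curve, and by (a) it equals the Puiseux exponent of that curve. So $\Lambda$ consists of positive rationals, and a countable semialgebraic set is finite.

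Finally, if $t/\nu\not\to0$ along a curve, then $r\to\infty$ and $\nu\le Kt$ for some $K$. By (a), $h/t\to l$, so $l\in\Lambda$. ∎

*Proof of Theorem 3.* Put $\varepsilon_k=G(u^k)-G_\infty$. If some $\varepsilon_k$ vanishes, the sequence is eventually constant, so assume $\varepsilon_k>0$ for all $k$. All assertions below are for large $k$.

Evaluate $t,\nu,h,g$ at $(u^k,u^{k-1},p^k,q^{k-1})$. We claim that

$$
\varepsilon_k\le t_k\le\varepsilon_{k-1}-(\beta-Cr_k^{-2})\|d^k\|^2. \tag{13}
$$

The first inequality follows from $\tilde H\le H(u^k)$. For the second, write

$$
t_k-\varepsilon_{k-1}=\frac{T_{k-1}(u^k)}{\tilde H}+F(u^k)-F(u^{k-1}).
$$

Replacing $\tilde H$ by $H(u^{k-1})$ costs $O(\|d^k\|^2/r_k^2)$. By convexity, the resulting expression is at most $\langle\zeta^k/H(u^{k-1})+\nabla F(u^k),d^k\rangle$, and (C3) applies. In particular, the tuples lie in $\Gamma$ and $t_k\to0$.

**The case of a finite cluster point $u^*$.** This is the usual argument [1]. Apply Lemma 4 on $\Gamma\cap\{r\le\|u^*\|+1\}$, with $\phi=t$ and $\psi=t/\nu$. It gives $\theta\in[1/2,1)$ such that $\varepsilon_k^\theta\le C\|d^k\|$ whenever $\|u^k-u^*\|\le1$. For these $k$, concavity and (C2) give

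$$
\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta}\ge c\,\frac{\|d^{k+1}\|^2}{\|d^k\|},
$$

and hence

$$
2\|d^{k+1}\|\le\|d^k\|+C\big(\varepsilon_k^{1-\theta}-\varepsilon_{k+1}^{1-\theta}\big).
$$

Sum from a late index at which $u^k$ is close to $u^*$. The sequence then stays in the unit ball around $u^*$ and has finite length. Its limit is stationary by Theorem 2.

Moreover, $\varepsilon_{k-1}-\varepsilon_k\ge c\,\varepsilon_k^2$. Distinguishing whether or not $\varepsilon_k\ge\varepsilon_{k-1}/2$, we obtain $1/\varepsilon_k-1/\varepsilon_{k-1}\ge c$. This proves alternative (1).

**The case $r_k\to\infty$.** We adapt two ideas of [11]: finitely many exponents govern the decay of the energy, and a rescaled energy becomes monotone after a power of the radius is added.

We drop the index $k$ where possible. Put $\tau=1/(\beta r^2)$ and $s=\log(r_k/r_{k-1})$, so that $\tau\nu=\|d^k\|/r\le1/r$. By (13) and elementary geometry,

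$$
t_{k-1}-t\ge(1-Cr^{-2})\tau\nu^2,\qquad s=\tau h+O(\tau\nu/r),\qquad\|x^k-x^{k-1}\|\le2\tau g. \tag{14}
$$

Call step $k$ *regular* if $t_k>t_{k-1}/2$. The sum of $\tau\nu$ over the irregular steps is finite, because $\tau\nu\le C\sqrt{t_{k-1}}$ and these bounds decrease geometrically along the irregular steps.

On a regular step, $\omega:=(1-Cr^{-2})\tau\nu^2/t$ is at most $1$, and

$$
\log(t_{k-1}/t)\ge\omega-\omega^2/2\ge\tau\nu^2/(4t).
$$

Fix $l\ge0$ and let $K=16(l+1)$. Since $|s|\le2\tau\nu$, every regular step with $\nu\ge Kt$ satisfies

$$
\log(t_{k-1}/t)-(l+1)|s|\ge\tau\nu^2/(8t). \tag{15}
$$

On irregular steps the left-hand side of (15) is positive, because $s\to0$.

*Step 1: a monotone quantity.* Fix a rational $l>0$ and a number $B>1$, and put $y=tr^l$. Apply Lemma 4 on $\Sigma_B=\Gamma\cap\{1/B\le y\le B\}$, with $\phi=1/r$ and $\psi=|h-lt|/\nu$. By (11), there is a rational $\alpha\in(0,1/4]$ such that, on $\Sigma_B$ and for large $r$,

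$$
|h-lt|\le r^{-2\alpha}\nu,\qquad\text{and hence}\qquad\nu\le2(g+lt). \tag{16}
$$

Define $Y=\log y+r^{-\alpha}$ and $Z=g/t+r^{-\alpha/2}$. We claim that if $y_k\in[1/B,B]$, then $Y_k<Y_{k-1}$, and

$$
Y_{k-1}-Y_k\ge c\,\tau tZ^2\qquad\text{if step $k$ is regular.} \tag{17}
$$

Since $e^{\alpha s}-1\ge\alpha s$, we have

$$
Y_{k-1}-Y_k\ge\log(t_{k-1}/t)-(l-\alpha r^{-\alpha})s .
$$

This settles the irregular steps. By (15), it also settles the regular steps with $\nu\ge Kt$, for which $Z\le2\nu/t$. On the remaining steps $\nu<Kt$, so $\omega=O(1/r)$. Then (14) and (16) give

$$
\begin{aligned}
Y_{k-1}-Y_k&\ge\tau\Big[\frac{g^2+h(h-lt)}t+\alpha r^{-\alpha}h-O(t/r)\Big]\\
&\ge\tau t\big[(g/t)^2+\alpha l\,r^{-\alpha}-O(r^{-2\alpha})\big].
\end{aligned}
$$

This proves the claim.

It follows that $y_k$ has a limit in $[0,\infty]$. Otherwise choose $b_1<b_2$ strictly between its lower and upper limits. Since $y_k\le(1+o(1))y_{k-1}$, there are arbitrarily large indices $i<j$ with $y_i\le b_1$, $y_j\ge b_2$, and $y_k\in[b_1,2b_2]$ for $i<k\le j$. For a suitable $B$ the claim gives $Y_j\le Y_i$. Thus $\log b_2\le\log b_1+o(1)$, a contradiction.

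*Step 2: for some $l\in\Lambda$, the limit of $t_kr_k^l$ is finite and positive.* Suppose not. Let $l$ be the largest element of $\Lambda\cup\{0\}$ with $t_kr_k^l\to0$, and define

$$
\phi=tr^l+\sum_{l'\in\Lambda,\ l'>l}(tr^{l'})^{-1}.
$$

By Step 1, $\phi\to0$ along the sequence. Along any curve in $\Gamma$ with $\phi\to0$, we have $t\to0$, and the second alternative of Lemma 5(b) is impossible. Lemma 4 therefore gives $t_k/\nu_k\le\phi_k^\kappa\to0$.

By (15), each sequence $t_kr_k^{l'}$ is then eventually nonincreasing and cannot tend to $\infty$. So the sum in $\phi$ is empty, and $\phi=y=tr^l$. On regular steps, (15) now yields

$$
y_{k-1}^\kappa-y_k^\kappa\ge\kappa\,y_k^\kappa\log(y_{k-1}/y_k)\ge\kappa\,\tau\nu/8 .
$$

Hence $\sum\tau\nu<\infty$ and $\sum|s|<\infty$. This contradicts $r_k\to\infty$.

*Step 3: finite angular length.* Fix $l\in\Lambda$ with $y_k\to a\in(0,\infty)$. Choose $B$ with $1/B<a<B$, and take $\alpha,Y,Z$ from Step 1.

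Consider a curve in $\Sigma_B\cap\{|y-a|\ge1/r\}$ on which $y\to a$. Then $r\to\infty$. The Puiseux expansion of $y-a$, together with (11) and (16), gives

$$
|y-a|\le C|ry'|\le C\,\frac{|rt'+h|+|h-lt|}t=o(g/t)+O(r^{-2\alpha})=o(Z).
$$

Apply Lemma 4 with $\phi=|y-a|$ and $\psi=|y-a|/Z$. We obtain $\theta\in[1/2,1)$ with $|y_k-a|^\theta\le Z_k$ whenever $|y_k-a|\ge1/r_k$. The same inequality is immediate when $|y_k-a|<1/r_k$.

Thus $W_k=Y_k-\log a$, which decreases to zero, satisfies $W_k^\theta\le CZ_k$. On a regular step with $W_k\ge W_{k-1}/2$, inequality (17) gives

$$
W_{k-1}^{1-\theta}-W_k^{1-\theta}\ge(1-\theta)W_{k-1}^{-\theta}(W_{k-1}-W_k)\ge c\,\tau tZ\ge c\,\tau g .
$$

On a regular step with $W_k<W_{k-1}/2$, it gives $\tau g\le\tau tZ\le C\sqrt{W_{k-1}}$, and these bounds decrease geometrically along such steps. The irregular steps were treated above. Therefore $\sum\tau g<\infty$.

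By (14), $\{x^k\}$ has finite length. Its limit $x$ is a stationary direction by Theorem 2.

*Step 4: the power law.* By (14), (16) and Step 3,

$$
s_k=(1+o(1))\frac{la}\beta\,r_k^{-2-l}+\sigma_k,\qquad\sum|\sigma_k|<\infty .
$$

Put $\tilde r_k=r_k\exp(\sum_{j>k}\sigma_j)\sim r_k$. Then $\log(\tilde r_k/\tilde r_{k-1})=s_k-\sigma_k$, and therefore

$$
\tilde r_k^{2+l}-\tilde r_{k-1}^{2+l}\to(2+l)\,la/\beta=:b^{2+l}.
$$

So $r_k\sim bk^\gamma$ with $\gamma=1/(2+l)$, and Theorem 2(1) forces $\gamma\le1/3$. Finally, $t_{k+1}\le\varepsilon_k\le t_k$ by (13). Hence $\varepsilon_k\sim ar_k^{-l}$, which is the stated formula. ∎

## 4 Sharpness results

Throughout this section $R(u)=\|u\|_1/\|u\|$, so that $L=\underline R=1$.

### 4.1 The step size

The next theorem shows that the constant in (4) is optimal. It also shows that [15, Theorem 3] is false for scheme (2) without a step-size restriction, even for bounded iterates.

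**Theorem 4.** *For every $\kappa\in(0,1)$ there are an invertible $A\in\mathbb R^{3\times3}$, data $f$, an admissible $u^0$ and $\beta>\kappa\beta_*$ such that, with $\lambda=1$, scheme (2) alternates between two nonstationary points.*

*Proof.* We first construct a global minimizer at which the linearized scheme has the eigenvalue $-1$, and then perturb the data. Fix $\sigma\in(3/4,1)$ with $\kappa(3-2\sigma)<1$. For $\delta,K>0$, let

$$
F_K(u)=\frac{\delta u_1^2}{\sigma^3}+K\sum_{i=2,3}\big(u_i-\delta(1-u_1)\big)^2 .
$$

This is a positive definite quadratic with minimum zero. On the line $u(s)=(s,\delta(1-s),\delta(1-s))$ it does not depend on $K$, and

$$
R(u(s))=\chi\Big(\frac{\delta|1-s|}{|s|}\Big),\qquad\chi(z)=\frac{1+2z}{\sqrt{1+2z^2}},\qquad\chi(\infty)=\sqrt2 .
$$

We have $\chi'(0)=2$ and $\chi(z)-1\ge c\min(z,1)$. Hence, as $\delta\to0$,

$$
\frac{E(u(s))}{2\delta}\to\frac{|1-s|}{|s|}+\frac{s^2}{2\sigma^3},
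$$

locally uniformly on $s\neq0$ and in $C^2_{\rm loc}(0,1)$. The minimizers on the line stay bounded and away from $s=0$. The limit function has the unique minimizer $s=\sigma$, with value $(3-2\sigma)/(2\sigma)<1$. So the minimizers on the line tend to $s=\sigma$.

Let $v=(1,-\delta,-\delta)$. For points $u$ of the open positive orthant, put

$$
\mathcal B(u)=\frac{\langle(\nabla^2R(u)-\nabla^2F_K)v,v\rangle}{2\|v\|^2},
$$

which is independent of $K$. At the minimizers on the line,

$$
\mathcal B(u)=\frac{\delta(1+o(1))}{\sigma^3},\qquad\frac{E(u)}{\|u\|^2}=\frac{\delta(3-2\sigma+o(1))}{\sigma^3}.
$$

Fix $\delta$ so small that any two of these minimizers $u,\tilde u$ lie in the open positive orthant and satisfy

$$
\mathcal B(u)>\kappa E(\tilde u)/\|\tilde u\|^2. \tag{18}
$$

For large $K$, the function $R+F_K$ has global minimizers. As $K\to\infty$, they accumulate only at the minimizers on the line, and the minimum values converge. Fix $K$ so large that all global minimizers lie in the open positive orthant and satisfy (18), and that $F_K(0)=2K\delta^2>\min E$.

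Let $u^*$ be a global minimizer. Let $2\beta$ be the largest eigenvalue of $\nabla^2R(u^*)-\nabla^2F_K$, with unit eigenvector $e$. Then $\beta\ge\mathcal B(u^*)>0$. For $u^\pm=u^*\pm\epsilon e$, Taylor's formula gives

$$
\beta(u^\pm-u^\mp)+\nabla R(u^\mp)+\nabla F_K(u^\pm)=O(\epsilon^2).
$$

We can make both residuals vanish by changing the Hessian of $F_K$ by a symmetric matrix of size $O(\epsilon)$ and its linear term by $O(\epsilon)$. After its minimum is normalized to zero, the new quadratic has the form $\frac12\|Au-f\|^2$ with $A$ invertible.

For this data term, the two equations are the optimality conditions of (2) for the steps $u^\mp\mapsto u^\pm$. Since $H$ is differentiable at $u^\pm$, a stationary point there would be a fixed point of (2). So neither point is stationary.

Take $u^0=u^+$. For small $\epsilon$ it is admissible by Lemma 2. As $\epsilon\to0$, the sets $S_0$ stay in a compact subset of $\mathbb R^3\setminus\{0\}$ and accumulate only at global minimizers of $R+F_K$. By (18), $\kappa\beta_*<\beta$ for small $\epsilon$. ∎

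### 4.2 The cube-root law in signal recovery

Let $A\in\mathbb R^{m\times n}$ with $1\le m<n$. Assume that any $m$ columns of $A$ are linearly independent, and that $\ker A$ contains no nonzero vector with entries in $\{0,\pm1\}$. Both conditions hold for almost every $A$.

**Theorem 5.** *There are finitely many stationary directions $x$, and each has $M(x)=\{A^T\mu_x\}$ with $\mu_x\ne0$. Suppose that $\langle\mu_x,f\rangle\ne0$ for all of them, which holds for almost every $f$. Then, for all $\lambda,\beta>0$, the following hold.*

*(a) Every controlled sequence either converges to a stationary point or satisfies, for some stationary direction $x$,*

$$
k^{-1/3}u^k\to bx,\qquad G(u^k)-R(x)\sim\frac{\beta b^2}{3}k^{-1/3},\qquad b=\Big(\frac{3\langle\mu_x,f\rangle}\beta\Big)^{1/3}>0. \tag{19}
$$

*(b) For both schemes, (19) holds from every point of a nonempty open set. This set contains solutions of $Au=f$ whose energy is arbitrarily close to $R_A$.*

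*Proof.* Let $x$ be a stationary direction with support $I$ and sign vector $\varsigma$. Then $|I|>m$, so the column submatrix $A_I$ has rank $m$. If $A^T\mu\in M(x)$, then

$$
\varsigma_I=R(x)x_I+A_I^T\mu .
$$

This is the orthogonal decomposition of $\varsigma_I$ along $\ker A_I$ and $\operatorname{Im}A_I^T$. Hence $\varsigma$ determines both $x$ and $\mu$. If $\mu=0$, then $\varsigma\in\ker A$, which is excluded. This proves the first assertion.

Part (a) follows from Theorem 3 and Theorem 2(3), because $\langle A^T\mu_x,w\rangle=\langle\mu_x,f\rangle\ne0$.

For (b), we construct an invariant region without stationary points. Let $x$ be a unit minimizer of $R$ on $\ker A$, and put $T(u)=\|u\|_1-R_A\langle x,u\rangle$. On $\ker A$,

$$
T(u)\ge R_A(\|u\|-\langle x,u\rangle)\ge0 .
$$

So $x$ minimizes the sublinear function $T$ on $\ker A$. It is therefore a stationary direction, and $T(u)\ge\langle\mu_x,Au\rangle$ for all $u$. Replacing $x$ by $-x$ if necessary, we may assume $b_0:=\langle\mu_x,f\rangle>0$.

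The polyhedron $\{Au=0,\ T(u)\le0\}$ is the ray $\mathbb R_+x$. Hoffman's bound [10] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Thus

$$
\delta(u):=\operatorname{dist}(u,\mathbb R_+x)\le C\big(\max\{T(u),0\}+\|Au\|\big).
$$

Let $r=\|u\|$ be large and $G(u)\le R_A+1$. Then $\|Au\|\le C$, and

$$
Q:=T(u)+rF(u)\ge b_0-\frac{\|\mu_x\|^2}{2\lambda r}\ge\frac{b_0}2 .
$$

Hence $1+\delta\le C_1Q$ for a constant $C_1$. If $\delta\le\eta r$ with $\eta<1$, then $r-\langle x,u\rangle\le\eta\delta$. For small $\eta$ this gives

$$
r(G(u)-R_A)=Q-R_A(r-\langle x,u\rangle)\ge Q/2 .
$$

Therefore, for small $\eta$ and large $\rho$,

$$
G(u)-R_A\ge\min\Big\{1,\frac{1+\delta}{2C_1r}\Big\}\qquad\text{on }U=\{r\ge\rho,\ \delta\le\eta r\}. \tag{20}
$$

Suppose $u\in U$ is stationary. Testing the stationarity condition against $x$ gives $R(u)\langle x,u\rangle/r\le R_A$, so $R(u)-R_A\le\sqrt n\,\eta\delta/r$. The same condition gives $\|\nabla F(u)\|\le C/r$, so $F(u)\le C/r^2$. For small $\eta$ and large $\rho$, these bounds contradict (20). Thus $U$ contains no stationary point.

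Now take $\rho$ so large that $\beta\rho^2\ge2R_A$, and let $v\in U$ satisfy $G(v)\le R_A+1$. By Lemma 3 and the proof of Theorem 1, a step of either scheme from $v$ decreases $G$ by at least $\frac\beta6\|d\|^2$. Its length is therefore at most $D=(6R_A/\beta)^{1/2}$. For $\rho>D$, the minimizer in (3) exists, since the competing points stay away from the origin.

Enlarge $\rho$ so that the closed $D$-neighborhood of $U'=\{r>2\rho,\ \delta<\eta r/2\}$ lies in $U$. By (20), there is $\epsilon_0\in(0,1]$ such that $G\ge R_A+\epsilon_0$ on $U\setminus U'$. Hence the open set

$$
V=U'\cap\{G<R_A+\epsilon_0\}
$$

is invariant under both schemes. It contains $w+\sigma x$ for all large $\sigma$, and $G(w+\sigma x)\to R_A$ as $\sigma\to\infty$.

A sequence starting in $V$ is controlled and stays in the closed set $U$. It cannot converge to a stationary point, so (a) gives (19). ∎

**Remark.** Theorem 5 shows that the exponent $1/3$ in Theorems 2 and 3 and the level $R_A$ in Corollary 1 are optimal. If $\lambda\|f\|^2>2\sqrt n$, every point of $V$ is admissible by Lemma 2.

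## 5 Conclusions

The semi-implicit scheme of [15] admits a convergence theory with a constant step size and no boundedness assumption. From an admissible point and with $\beta>\beta_*$, its iterates in Examples 1–3 either converge to a stationary point or escape along one stationary direction of $\ker A$, at most as fast as $k^{1/3}$. The same holds for the fully implicit scheme with any step size. Both the constant in $\beta_*$ and the exponent $1/3$ are optimal.

Our analysis assumes that each subproblem is solved exactly, so truncated inner ADMM iterations are not covered. We also leave open the behavior from general nonadmissible initial points, and the convergence of the whole sequence when $J$ and $H$ are not semialgebraic.
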